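# STABLE COMPRESSED SENSING WITH CORRUPTED PARTICIPANTS: THRESHOLDS AT INTEGER DISTORTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Xu and Calderbank studied $n$-dimensional signals with $k$ nonzero real entries and $d$ corruptions, where a corruption destroys every measurement that includes it. For $1\le d\le k$ they recovered such signals from $O(dk\log n)$ measurements. We ask how many are needed if the surviving measurements must preserve $\ell_1$ distances between sparse signals up to a fixed distortion $\kappa$, even after $h$ further erasures. Assume $k\ge2$, $1\le d\le\sqrt k$ and $n\ge(2k)^3$. For real matrices with $1<\kappa<2$, and for 0-1 matrices with any $\kappa>1$, the answer is $\Theta(k\log n+dk\log n/\log k+hk)$. For real matrices with $r<\kappa<r+1$, where $r\ge2$ is an integer, it is $\Theta(k\log n+h\max(d,k^{1/r}))$. Thus the product $dk$ disappears as the distortion crosses 2, and the exponent in the cost of an erasure changes at the integers.

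**Index Terms:** compressed sensing, group testing, corruptions, restricted isometry, lower bounds.

## 1. INTRODUCTION

In network tomography one infers link delays from path delays, and a path through a failed link returns nothing. Wang, Xu and Calderbank [1] modeled this as a combination of compressed sensing (CS) and group testing (GT). For $1\le d\le k$ they showed that $O(dk\log n)$ measurements suffice. With $h$ erroneous measurements their bound grows by $O(hk(\log k+\log\log n))$. Their lower bound contains neither $dk$ nor $hk$.

Their construction gives more than identifiability. The surviving rows form an expander, so they nearly preserve the $\ell_1$ norm of sparse vectors [2]. This restricted isometry property (RIP-1) controls the effect of noise on recovery. We ask how far the bounds of [1] can be improved without giving it up.

Without corruptions, RIP-1 takes $\Theta(k\log(n/k))$ rows [2–4]. Adversarial erasures have been studied in the Euclidean norm, where Gaussian matrices tolerate the loss of a constant fraction of their rows [5, 6]. Copies of $\ell_1$ inside $L_1$, in contrast, must concentrate on small sets [7, 8], and Theorem 4 is a sharp quantitative statement of this kind. X-codes [9] are an analogue of the model of [1] over $\mathbb F_2$, with no conditioning requirement. We know of no earlier result that exhibits thresholds at integer distortions.

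Section 2 states the tight bounds (Theorem 1 and Table 1). Section 3 proves that the product $dk$ is necessary below distortion 2 and gives the construction. Section 4 gives a recovery algorithm and the lower bound for erasures. The lower bounds concern stability and do not apply to identifiability alone.

## 2. PROBLEM FORMULATION

A signal $\mathbf x\in(\mathbb R\cup\{\infty\})^n$ is *$(d,k)$-type* if it has at most $d$ infinite entries and at most $k$ nonzero real entries. For $M\in\mathbb R^{m\times n}$ and $S\subseteq[n]$, let $\mathcal N(S)$ be the set of rows with a nonzero entry in some column of $S$. If $S$ is the set of corruptions, these rows return $\infty$, and the other rows *survive*.

Let $M^{S,H}$ be the matrix obtained by deleting the columns $S$ and the rows $\mathcal N(S)\cup H$, where $H$ is a set of further erasures. Throughout,
$$K=2k\ge4,\qquad 1\le d\le k,\qquad h\ge0,\qquad n\ge K^3 .$$
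Logarithms are natural, and implied constants depend only on $\kappa$.

**Definition 1.** A matrix $B$ has *distortion at most $\kappa$* if there is a $\lambda>0$ such that
$$\lambda\|\mathbf z\|_1\le\|B\mathbf z\|_1\le\kappa\lambda\|\mathbf z\|_1\quad\text{for all $K$-sparse real }\mathbf z.$$
Given $d,k,h$, the matrix $M$ is *$\kappa$-stable* if $M^{S,H}$ has distortion at most $\kappa$ whenever $|S|\le d$ and $|H|\le h$.

The scale $\lambda$ may depend on $S$ and $H$. Our lower bounds allow this freedom, and our constructions do not use it. Taking $\mathbf z$ to be a coordinate vector shows that a stable matrix satisfies
$$|\mathcal N(j)\setminus\mathcal N(S)|>h\qquad(|S|\le d,\ j\notin S).\tag{1}$$
In particular, it identifies every $(d,k)$-type signal.

The expanders in [1, Theorem 2] have expansion parameter $\delta<0.129$ and degrees within a factor $1\pm\delta$ of a common value. The argument of [2] bounds their distortion by $(1+\delta)/((1-\delta)(1-2\delta))<7/4$. The proof in [1] selects a subset of the surviving rows, but it applies equally to all of them. Definition 1, like the recovery algorithm of [1], uses all of them.

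**Theorem 1.** *Fix $\kappa>1$ and suppose $d\le\sqrt k$. In each case of Table 1, the least number of rows of a $\kappa$-stable matrix has the order shown.*

**Table 1.** Number of nonadaptive measurements

| Entries | Distortion | Rows |
|---|---|---|
| 0-1 | any $\kappa>1$ | $\Theta(k\log n+dk\log n/\log k+hk)$ |
| real | $1<\kappa<2$ | $\Theta(k\log n+dk\log n/\log k+hk)$ |
| real | $r<\kappa<r+1$, integer $r\ge2$ | $\Theta(k\log n+h\max(d,k^{1/r}))$ |

So in this range, at the distortion achieved in [1], the bounds of [1] can be improved by logarithmic factors and no more.

We need two standard tools. Random signs are used for RIP-1 lower bounds in [3], and the second lemma is the usual volume bound.

**Lemma 1.** *If $B$ has at most $N$ nonzero rows, then $\|B\boldsymbol\sigma\|_1\le\sqrt N\|B\|_F$ for some $\pm1$ vector $\boldsymbol\sigma$.*

*Proof.* Random signs give $\mathbb E\|B\boldsymbol\sigma\|_2^2=\|B\|_F^2$. Apply the Cauchy–Schwarz inequality. ∎

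**Lemma 2.** *An $N\times n'$ matrix with $n'>4k$ and distortion at most $\kappa$ has $N\ge k\log(n'/4k)/(2\log(1+2\kappa))$.*

*Proof.* There are at least $(n'/4k)^{k/2}$ subsets of $[n']$ of size $k$ with pairwise intersections smaller than $k/2$ [10, Lemma 10.12]. The images of their indicator vectors are $\lambda k$-separated and lie in an $\ell_1$ ball of radius $\kappa\lambda k$. By comparing volumes, there are at most $(1+2\kappa)^N$ of them. ∎

Finally, put $L=\lfloor\log n/(3\log K)\rfloor\ge1$, so that $L=\Theta(\log n/\log k)$. If $m\le dKL$, then
$$\#\{P\subseteq[m]:|P|\le L\}\le(edK)^L\le K^{5L/2}\le n^{5/6}.\tag{2}$$

## 3. STABLE RECOVERY OF CORRUPTED SPARSE SIGNALS

The *density* $p_i$ of row $i$ is the fraction of its $n$ entries that are nonzero. The *weight* of a set of entries is the sum of their absolute values. We begin with the simpler lower bounds. The last step below is the private-subset argument from GT [11].

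**Proposition 1.** *Every $\kappa$-stable matrix has $m=\Omega(k\log n+dh)$. If it is a 0-1 matrix, then also $m=\Omega(dkL+hk)$.*

*Proof.* Lemma 2 gives $m=\Omega(k\log n)$. Next, draw a column $j$ and $d$ further columns $S$, independently and uniformly. The expectation of $|\mathcal N(j)\setminus\mathcal N(S)|$ is $\sum_ip_i(1-p_i)^d\le m/(ed)$. Since $\Pr[j\notin S]\ge1/2$, (1) gives $m\ge dh$.

Let $M$ be a 0-1 matrix with scale $\lambda$. Each column has at most $\kappa\lambda$ ones. Lemma 1, applied to $K$ columns, gives $\lambda K\le\sqrt{mK\kappa\lambda}$. Hence each column has at most $\kappa^2m/K$ ones, and (1) gives $m\ge hK/\kappa^2$.

Suppose $m\le dKL$. By (2), there is a column $j$ such that every subset of $\mathcal N(j)$ of size at most $L$ lies in the support of another column. If $|\mathcal N(j)|\le dL$, then $d$ other columns cover $\mathcal N(j)$, contrary to (1). Thus $m\ge dKL/\kappa^2$. ∎

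For real matrices, the number of nonzero entries in a column no longer measures its weight, and deleting rows can change the scale $\lambda$ drastically. The product bound nevertheless holds below distortion 2.

**Theorem 2.** *If $1\le\kappa<2$, every $\kappa$-stable real matrix has $m=\Omega(dk\log n/\log k)$.*

*Proof.* We first choose corruptions that make the surviving matrix regular. We then show that a typical column has more than half of its weight in a few entries. A few more corruptions remove those entries while barely affecting the total weight.

Put $\epsilon=(2-\kappa)/8$, and fix an integer $A$ with $e^{-A/2}\le\epsilon^2/2$. By Proposition 1 we may assume that $d$, and hence $k$ and $n$, exceed any given constant depending on $\kappa$. Suppose $m\le\eta dKL$, where $\eta>0$ is sufficiently small in terms of $\kappa$. Let $W(S)$ be the total weight of the rows that survive $S$.

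*Step 1: choosing the initial corruptions.* Draw $u=\lfloor d/4\rfloor$ columns independently and uniformly. The expected sum of the surviving densities is $\sum_ip_i(1-p_i)^u\le m/(eu)\le2m/d$. So some $S$ with $|S|\le d/4$ satisfies
$$\sum_{i\notin\mathcal N(S)}p_i\le2m/d.\tag{3}$$
This remains true when $S$ grows. Starting from $q=1$, we enlarge $S$ and double $q$ while maintaining the following property:
$$\text{the surviving rows of density}>1/q\text{ have weight}\le\epsilon W(S).\tag{4}$$

Stop if $q\ge d/(4A)$, or if the surviving rows of density at most $1/(2Aq)$ have weight at most $\epsilon W(S)$. Otherwise, form $S'$ by adding $Aq$ random columns to $S$.

A row of density at most $1/(2Aq)$ avoids the new columns with probability at least $1/2$, so $\mathbb E\,W(S')\ge\epsilon W(S)/2$. A row of density greater than $1/(2q)$ avoids them with probability at most $e^{-A/2}$. The expected surviving weight of these dense rows is therefore at most $\epsilon^2W(S)/2\le\epsilon\,\mathbb E\,W(S')$. Hence some $S'$ satisfies (4) with $2q$ in place of $q$, and we continue with this pair.

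The process adds fewer than $d/2$ columns. At the end $|S|\le3d/4$ and $q\le d/(2A)$.

If $q\ge d/(4A)$, let $R$ consist of all surviving rows. Otherwise, let $R$ consist of those with density greater than $1/(2Aq)$. In both cases the surviving rows outside $R$ have weight at most $\epsilon W(S)$. Using (3) in the second case, we also have
$$|R|\le4Aqm/d\le4A\eta qKL.\tag{5}$$

Scale $B=M^{S,\emptyset}$ so that $\lambda=1$. It has $n'\ge n/2$ columns. Let $a_j\in[1,\kappa]$ be the weight of column $j$, and let $o_j$ be its weight outside $R$. A bar denotes the average over these $n'$ columns. Then $\bar o\le\epsilon\bar a\le2\epsilon\le1/4$.

At least $n/4$ columns therefore have $o_j\le1/2$. Their restriction to $R$ has distortion at most 4, so Lemma 2 gives $|R|=\Omega(KL)$. For small $\eta$, (5) now forces $q\ge1/\epsilon$. Put
$$b=\lfloor\epsilon q\rfloor,\qquad s=bL .$$
Then $\epsilon q/2\le b\le d/4$, and $|R|/(Ks)\le8A\eta/\epsilon\le\epsilon^2/4$.

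*Step 2: the largest entries carry much of the weight.* Let $Q_j$ be the set of rows holding the $s$ nonzero entries of largest magnitude in column $j$ of $B$, or all its nonzero entries if there are fewer. Let $v_j$ be the weight of the remaining entries. Each remaining entry has magnitude at most $2/s$, so their squares sum to at most $4/s$.

Take any set $T$ of $K$ columns. By Lemma 1, there are signs $\boldsymbol\sigma$ on $T$ for which the remaining entries in the rows $R$ contribute at most $\sqrt{4K|R|/s}\le\epsilon K$. Thus
$$K\le\|B\boldsymbol\sigma\|_1\le\sum_{j\in T}(a_j-v_j+o_j)+\epsilon K.$$
Averaging over $T$ gives
$$\bar v\le\bar a-1+3\epsilon.\tag{6}$$

*Step 3: removing the largest entries.* Partition each $Q_j$ into at most $b$ nonempty *pieces* of size at most $L$. Call $j$ *good* if each of its pieces is also a piece of another column. By (2), all but $n^{5/6}\le\epsilon n'$ columns are good.

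For every set that is a piece of two or more columns, arrange those columns in a cycle. For good $j$, let $S_j$ consist of the successors of $j$ in the cycles of its pieces. Then $|S_j|\le b$, $j\notin S_j$ and $Q_j\subseteq\mathcal N(S_j)$. Moreover, each column belongs to at most $b$ of the sets $S_j$.

A row of density at most $1/q$ therefore lies in $\mathcal N(S_j)$ for at most $bn/q\le2\epsilon n'$ indices $j$. By (4),
$$\sum_{j\text{ good}}W(S\cup S_j)\ge(1-3\epsilon)n'(1-\epsilon)W(S)\ge(1-4\epsilon)n'^2\bar a .$$

On the other hand, $|S\cup S_j|\le d$, and column $j$ of $M^{S\cup S_j,\emptyset}$ has weight at most $v_j$. By stability, every column of that matrix has weight at most $\kappa v_j$. Hence $W(S\cup S_j)\le\kappa n'v_j$. Summing and using (6), we obtain
$$(1-4\epsilon)\bar a\le\kappa\bar v\le\kappa(\bar a-1+3\epsilon).$$
Since $\bar a\le\kappa$, this gives $\kappa\le(\kappa-1+4\epsilon)\kappa+3\epsilon\kappa$. That is, $\kappa\ge2-7\epsilon$, which contradicts the choice of $\epsilon$. ∎

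We turn to upper bounds. A 0-1 matrix with $\gamma$ ones per column is an *$(\ell,\epsilon,\gamma)$-expander* if $|\mathcal N(T)|\ge(1-\epsilon)\gamma|T|$ whenever $|T|\le\ell$.

We stack $r$ expanders and make each responsible for one range of the sorted entries of the signal. Using one expander per scale is an idea found in [12]. The next lemma adapts the collision count of [2] to deleted rows. Write $z_1^*\ge z_2^*\ge\cdots$ for the sorted magnitudes of $\mathbf z$.

**Lemma 3.** *Let $E$ be a $(2\ell,\epsilon,\gamma)$-expander, let $0\le\ell'\le\ell\le K$, and let $|S|\le d$. Suppose*
$$|\mathcal N(T)\cap(\mathcal N(S)\cup H)|\le3\epsilon\gamma|T|\tag{7}$$
*for every $T\subseteq S^c$ with $\ell'<|T|\le\ell$. Then every real $\mathbf z$ satisfies*
$$\gamma^{-1}\|E^{S,H}\mathbf z\|_1\ge\sum_{\ell'<j\le\ell}z_j^*-9\epsilon\|\mathbf z\|_1 .$$

*Proof.* Number the columns in $S^c$ so that $|z_j|=z_j^*$. The *leader* of a row in $\mathcal N([\ell])$ is the first of these columns with a one in that row. Let $c_j$ count the rows of $\mathcal N([\ell])$ in which column $j$ has a one but is not the leader. For $\ell'<j\le\ell$, let $f_j$ count the deleted rows led by $j$, and put $f_j=0$ otherwise.

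A column $j\le\ell$ leads $\gamma-c_j$ rows. The triangle inequality in each undeleted row of $\mathcal N([\ell])$ gives
$$\|E^{S,H}\mathbf z\|_1\ge\sum_{\ell'<j\le\ell}(\gamma-c_j-f_j)z_j^*-\sum_jc_jz_j^*\ge\gamma\sum_{\ell'<j\le\ell}z_j^*-\sum_j(2c_j+f_j)z_j^* .$$

Expansion gives $\sum_{j\le t}c_j\le\epsilon\gamma t$ for $t\le\ell$. For a block $T$ of at most $\ell$ later indices, expansion of $[\ell]\cup T$ gives $\sum_{j\in T}c_j\le2\epsilon\gamma\ell$. Hence $\sum_{j\le t}c_j\le3\epsilon\gamma t$ for all $t$. By (7), also $\sum_{j\le t}f_j\le3\epsilon\gamma t$ for all $t$. Since $z_j^*$ is nonincreasing, summation by parts bounds the last sum in the display by $9\epsilon\gamma\|\mathbf z\|_1$. ∎

**Theorem 3.** *Let $r\ge1$ be an integer and let $\kappa>r$. There is a $\kappa$-stable matrix with*
$$m=\begin{cases}O\!\left(k\log n+\dfrac{dk\log n}{\log(2k/d)}+hk\right),&r=1,\\[2mm]O\!\left((k+d^2)\log n+h\max(d,k^{1/r})\right),&r\ge2.\end{cases}$$
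*It consists of $r$ blocks, each a scalar multiple of a 0-1 matrix.*

*Proof.* Put $\theta=\min(1/4,1-r/\kappa)$ and $\epsilon=\theta/(9r)$.

Given $\ell\ge d$ and $\gamma$, take $\gamma$ groups of $\lceil2e^2\ell/\epsilon\rceil$ rows. Give each column a single one in each group, independently and uniformly. Expose the ones of $t\le2\ell$ columns in turn. Each lands in an occupied row with conditional probability at most $\epsilon/e^2$. By the estimate $\binom Na\le(eN/a)^a$, the probability that at least $\epsilon\gamma t$ of them do so is at most $e^{-\epsilon\gamma t}$. If $\epsilon\gamma\ge3\log n$, the matrix is thus a $(2\ell,\epsilon,\gamma)$-expander except with probability at most $\sum_{t\ge1}n^{-2t}$.

Similarly, for fixed $j\notin S$ with $|S|=d$, the inequality
$$|\mathcal N(j)\cap\mathcal N(S)|\le\epsilon\gamma\tag{8}$$
fails with probability at most $(d/(2e\ell))^{\epsilon\gamma}$. If $\epsilon\gamma\ge(d+3)\log n/\log(2e\ell/d)$, then (8) holds for all $j\notin S$ with $|S|\le d$, except with probability at most $n^{-2}$.

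Put $\Delta=\lceil\max(d,K^{1/r})\rceil$, $\ell_0=0$, and $\ell_a=\min(\Delta^a,K)$ for $1\le a\le r$. Then $\ell_1=\Delta$ and $\ell_r=K$. Set
$$\gamma_1=\left\lceil\frac1\epsilon\max\left(3\log n,\ \frac{(d+3)\log n}{\log(2e\Delta/d)},\ h\right)\right\rceil,\qquad\gamma_a=\left\lceil\frac1\epsilon\max\left(3\log n,\ \frac h{\ell_{a-1}}\right)\right\rceil\quad(a\ge2).$$
Choose $(2\ell_a,\epsilon,\gamma_a)$-expanders $E_a$ as above, with $E_1$ also satisfying (8). Let $M$ be the stack of the matrices $E_a/\gamma_a$.

We check (7) for $E_a$ with $(\ell',\ell)=(\ell_{a-1},\ell_a)$. For $a=1$, it follows from (8) and $h\le\epsilon\gamma_1$. For $a\ge2$ we have $|T|>\ell_{a-1}\ge d$. Expansion of $T\cup S$ gives
$$|\mathcal N(T)\cap\mathcal N(S)|\le\epsilon\gamma_a(|T|+d)\le2\epsilon\gamma_a|T|,$$
and the choice of $\gamma_a$ gives $h\le\epsilon\gamma_a|T|$.

Every column of $M$ has weight $r$. Summing Lemma 3 over the blocks, we find that every real $\mathbf z$ satisfies
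$$\sum_{j\le K}z_j^*-\theta\|\mathbf z\|_1\le\|M^{S,H}\mathbf z\|_1\le r\|\mathbf z\|_1.\tag{9}$$
The distortion is therefore at most $r/(1-\theta)\le\kappa$.

Block $a$ has $O(\gamma_a\ell_a)$ rows, so the total is
$$O\big(k\log n+d\Delta\log n/\log(2e\Delta/d)+h\Delta\big).$$
If $r=1$, then $\Delta=K$. If $r\ge2$, then $d\Delta=O(d^2+k)$. ∎

## 4. ERRONEOUS MEASUREMENTS

Two kinds of errors are considered in [1]: a finite measurement may be reported as $\infty$, and an infinite one may be reported as finite. Once the corruptions are located, both kinds can be discarded. The following variant of the decoder of [1] does this and also allows noise. It solves one linear program.

---
**Algorithm 1** Recovery with errors and noise

**Input:** $\mathbf y$, $M$, $h$, noise level $\nu$.

1. Let $\hat S$ be the set of $j$ for which at most $h/2$ measurements in $\mathcal N(j)$ are finite.
2. Let $R$ be the set of finite measurements outside $\mathcal N(\hat S)$.
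3. Let $\hat{\mathbf x}$ minimize $\|\mathbf v\|_1$ subject to $\|M_{R\hat S^c}\mathbf v-\mathbf y_R\|_1\le\nu$.
4. **Return:** $\hat S$ and $\hat{\mathbf x}$.
---

**Proposition 2.** *Let $M$ be the matrix constructed in Theorem 3, and let $\mathbf x$ be $(d,k)$-type with corruptions $S$. Suppose there are at most $h/2$ errors, and the other finite measurements carry noise of $\ell_1$ norm at most $\nu$. Then $\hat S=S$ and $\|\hat{\mathbf x}-\mathbf x_{S^c}\|_1\le8\nu$.*

*Proof.* A corrupted column has at most $h/2$ finite measurements. By (1), every other column has more than $h/2$. So $\hat S=S$, and $M_{RS^c}=M^{S,H}$ for some $H$ with $|H|\le h$.

Put $\mathbf z=\hat{\mathbf x}-\mathbf x_{S^c}$. Since $\|\hat{\mathbf x}\|_1\le\|\mathbf x_{S^c}\|_1$, at least half of the norm of $\mathbf z$ lies on the support of $\mathbf x_{S^c}$. Now (9) gives $(1/2-\theta)\|\mathbf z\|_1\le2\nu$. ∎

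It remains to show that $k^{1/r}$ rows per erasure are necessary until the distortion reaches $r+1$. This bound uses only $K$ columns and no corruptions.

**Theorem 4.** *Let $r\ge1$ be an integer and let $1\le\kappa<r+1$. Suppose a real $m\times K$ matrix has distortion at most $\kappa$ after the deletion of any set of at most $h$ rows. Then $m=\Omega(hK^{1/r})$.*

*Proof.* The idea is that vectors of each support size need about a $1/\kappa$ share of the weight to lie in a certain range of magnitudes. With too few rows, $r+1$ of these ranges would be disjoint.

Assume $h\ge1$. Choose $\epsilon\in(0,1)$ with
$$(1-\epsilon)/\kappa-\epsilon-\epsilon\sqrt\kappa>1/(r+1),\tag{10}$$
and choose $A\ge1$ with $e^{-A/2}\le\epsilon$. Discard zero rows, and order the rest by weight, $w_1\ge\dots\ge w_m>0$. The hypothesis forces $m>h$. Put $W_u=\sum_{i>u}w_i$, and for $u\le h$ put $\rho_u=W_u/w_{u+1}\ge1$.

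*Step 1: removing heavy rows.* We find integers $u,N$ and a real $g>0$ such that
$$u,g\le h/2,\qquad gw_{u+1}\le\epsilon W_u,\qquad W_{u+N}\le\epsilon W_u,\qquad 1\le\frac Ng\le\frac{4Am}{\epsilon h}.\tag{11}$$
If some $u\le h/2$ has $\rho_u\ge h/(4A)$, take that $u$, together with $g=\epsilon h/(4A)$ and $N=m$.

Otherwise, consider the integers $u\in[0,h/2]$ with $u\le A\rho_u$, which include $0$. Choose one that maximizes $\rho_u$. Every integer $v\in[u,u+A\rho_u]$ satisfies $v\le2A\rho_u<h/2$. It also satisfies $\rho_v\le2\rho_u$, since otherwise $v$ would be a better choice than $u$. For these $v$,
$$W_{v+1}=(1-1/\rho_v)W_v\le e^{-1/(2\rho_u)}W_v .$$
So $N=\lfloor A\rho_u\rfloor+1$ and $g=\epsilon\rho_u$ satisfy (11).

Delete the first $u$ rows, and scale the remaining matrix $B$ to have total weight $K$. Its columns have average weight 1, so each has weight at most $\kappa$. By (11), deleting at most $g$ further rows is allowed and leaves some column with weight at least $1-\epsilon$. Every matrix $B'$ obtained in this way therefore satisfies
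$$\|B'\mathbf z\|_1\ge\frac{1-\epsilon}\kappa\|\mathbf z\|_1\qquad(\mathbf z\in\mathbb R^K).\tag{12}$$

*Step 2: each support size needs a share of the weight.* For an integer $t\in[1,K]$, let
$$I_t=(\epsilon^2t/N,\ \kappa t/g].$$
Call an entry of $B$ *small*, *medium* or *large* according as its magnitude lies below, in or above $I_t$. Let $\mu_tK$ be the total weight of the medium entries.

A set $T$ of $t$ columns has weight at most $\kappa t$, so it contains at most $g$ large entries. Delete their rows. The squares of the small entries in $T$ sum to at most $(\epsilon^2t/N)\kappa t$. By Lemma 1, there are signs on $T$ for which the undeleted small entries in the first $N$ rows of $B$ contribute at most $\epsilon\sqrt\kappa\,t$. Applying (12) to this sign vector gives
$$\frac{1-\epsilon}\kappa\,t\le(\text{medium weight in }T)+(\text{weight in }T\text{ beyond row }N)+\epsilon\sqrt\kappa\,t .$$
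Average over $T$. The first term on the right becomes $\mu_tt$, and the second is at most $\epsilon t$ by (11). Then (10) gives $\mu_t>1/(r+1)$.

*Step 3: counting the ranges.* Let $D=\lceil\kappa N/(\epsilon^2g)\rceil$. If $D^r\le K$, the intervals $I_1,I_D,\dots,I_{D^r}$ are disjoint, and each accounts for more than $1/(r+1)$ of the total weight. This is impossible. Hence
$$K^{1/r}<D\le\frac{8A\kappa}{\epsilon^3}\cdot\frac mh .\qquad∎$$

*Proof of Theorem 1.* For $d\le\sqrt k$ we have $\log(2k/d)=\Theta(\log k)$ and $d^2\le k$. Theorem 3 therefore gives all three upper bounds, since for $r=1$ its matrix can be rescaled to a 0-1 matrix.

Proposition 1 gives the lower bound in the first line of Table 1. It also gives the terms $k\log n$ and $dh$ for real matrices. Theorem 2 supplies the term $dk\log n/\log k$ in the second line. Theorem 4, applied to any $K$ columns, supplies $hk$ in the second line and $hk^{1/r}$ in the third. ∎

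## 5. CONCLUSION

For $1\le d\le\sqrt k$ and $n\ge(2k)^3$, we determined the order of the number of measurements needed for $\ell_1$ stability at every fixed non-integer distortion greater than 1. The products $dk$ and $hk$ in [1] are unavoidable for stable 0-1 matrices, and for all real matrices below distortion 2. Above 2, giving the rows a few different weights removes both products. For real matrices, the order at integer distortions remains open. Logarithmic gaps also remain for $d$ larger than $\sqrt k$.
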